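# The Asymptotic Integrality Gap of Disjoint Set Covers and Hypergraph Edge Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be the coverage polymatroid of a family of sets of size at most $\Delta$. Let $m^*$ be the maximum number of disjoint bases (set covers) and $\nu^*$ the maximum value of a fractional packing of bases. We show that the worst ratio $\nu^*/m^*$, in the limit $\nu^*\to\infty$, is $(1+o(1))\ln\Delta$ as $\Delta\to\infty$. The new part is the lower bound.

We obtain the same answer for the corresponding covering problem, edge coloring a hypergraph of rank $\Delta$. If the fractional chromatic index $\chi'_f$ is large in terms of $\Delta$ and $\epsilon$, then the list chromatic index is at most $(\ln\Delta+1+\epsilon)\chi'_f$. There are hypergraphs with arbitrarily large $\chi'_f$ whose ordinary chromatic index is at least $(\ln\Delta-O(\ln\ln\Delta))\chi'_f$. This determines, to first order, the factor that must replace $1$ in a conjecture of Kahn.

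In contrast, both gaps drop to $1+O(\epsilon)$ when every set has multiplicity at least $\mathrm{poly}(\Delta/\epsilon)$, however many sets there are. Our results are existence statements.

## 1 Introduction

A *set system* is a finite family $(X_i)_{i\in N}$ of nonempty sets, with repetitions allowed. The members of $V=\bigcup_i X_i$ are its *points*, and its *rank* is $\max_i|X_i|$. The function $f(S)=|\bigcup_{i\in S}X_i|$ is a polymatroid, and its bases are the *covers*, the sets $S\subseteq N$ with $f(S)=f(N)$.

Let $m^*$ be the maximum number of disjoint covers. Let $\nu^*$ be the maximum total weight that can be placed on covers so that each $i\in N$ receives weight at most $1$. Let $k^*$ be the minimum number of sets containing a point. Then $m^*\le\nu^*\le k^*$.

Călinescu, Chekuri and Vondrák [8] defined $k^*$ for all polymatroids and proved $m^*\ge\lfloor(1-o(1))k^*/\ln f(N)\rfloor$, extending work of Feige et al. [11]. They closed by noting that fractional packings can be approximated within $1+\ln\Delta$ when all $f(i)\le\Delta$, and by asking about integer packings.

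We study the loss between the two kinds of packing. The usual examples with $k^*/m^*\approx\ln\Delta$ say nothing about it: all their covers are large, so $\nu^*$ is already small. One might hope that for fixed $\Delta$ rounding becomes free as the optimum grows. Define
$$g_{\rm pack}(\Delta)=\lim_{D\to\infty}\ \sup\{\nu^*/m^*:\ \text{rank}\le\Delta,\ \nu^*\ge D\}.$$

**Theorem 1.1** *For $\Delta\ge2$ we have $g_{\rm pack}(\Delta)\le\ln\Delta+1$. As $\Delta\to\infty$,*
$$g_{\rm pack}(\Delta)\ge\ln\Delta-O(\sqrt{\ln\Delta}\,\ln\ln\Delta).$$

The upper bound is essentially known [7, 11]. The lower bound says that a fractional packing gives, to first order, no better guarantee than the minimum degree does.

The same question for coverings has a longer history. A *matching* is a set $M\subseteq N$ whose sets $X_i$ are pairwise disjoint. The chromatic index $\chi'$ is the least number of matchings with union $N$. Write $\chi'_f$ for its fractional relaxation and $\chi'_\ell$ for its list version, so that $\chi'_f\le\chi'\le\chi'_\ell$.

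Kahn [13] conjectured that for fixed rank, $\chi'_\ell\le(1+o(1))\chi'_f$ as $\chi'_f\to\infty$; see [15, Conjecture 2.5]. This holds when codegrees are small [13, 19] and for rank two [14]. In general, greedy coloring gives $\chi'_\ell\le\Delta\chi'_f$, and Lovász's bound [17] gives $\chi'\le(1+\ln|N|)\chi'_f$. We show that the right factor is logarithmic in the rank.

**Theorem 1.2** *For every $\Delta\ge2$ and $\epsilon>0$ there is $D_0$ such that every set system of rank at most $\Delta$ with $\chi'_f\ge D_0$ satisfies*
$$\chi'_\ell\le(\ln\Delta+1+\epsilon)\,\chi'_f .$$
*Conversely, for every large $\Delta$ there are set systems of rank at most $\Delta$, with $\chi'_f$ arbitrarily large, such that $\chi'\ge(\ln\Delta-O(\ln\ln\Delta))\chi'_f$.*

The assumption $\chi'_f\ge D_0$ is needed. Section 5 gives examples with bounded $\chi'_f$ and ratio $(\ln\Delta)^{2-o(1)}$.

For a vector $u$ of positive integers, let $m^*(u),\nu^*(u),\chi'(u),\chi'_f(u)$ refer to the system with $u_i$ copies of $X_i$. Randomized rounding shows that $m^*(u)\ge(1-\epsilon)\nu^*(u)$ when all $u_i\ge c\,\epsilon^{-2}\ln|N|$ [8, Section 5]. For set systems of bounded rank we remove the dependence on $|N|$.

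**Theorem 1.3** *There is an absolute constant $C$ with the following property. Let $\Delta\ge2$ and $0<\epsilon\le1$. If the rank is at most $\Delta$ and all $u_i\ge C\Delta^{16}\epsilon^{-7}$, then*
$$m^*(u)\ge(1-\epsilon)\nu^*(u)\qquad\text{and}\qquad\chi'(u)\le(1+\epsilon)\chi'_f(u).$$

Thus large capacities close the gap, while a large optimum does not.

Section 2 proves a rounding lemma, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. We briefly describe the techniques and their origins.

A matching drawn from a fractional coloring can have arbitrary long-range correlations, so the Lovász Local Lemma does not apply to it. Our rounding lemma lets different parts of the instance use different draws, with few disagreements at any one place. It drops nearly finished constraints as in Beck and Fiala [5]. It finds a direction of negative curvature for a potential by a trace computation, an idea we take from recent algorithms for the Kadison–Singer problem [4, 9, 16].

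For the lower bounds we build systems in which every good matching or cover is close to one of a prescribed list. The construction combines the long code [6], partition systems [10], and induced matchings in the style of Ruzsa and Szemerédi [20]. The stability statement for matchings is related to that of Alon, Dinur, Friedgut and Sudakov [1].

## 2 A Local Rounding Lemma

Consider a finite set of Boolean variables, partitioned into *classes*. A *term* is a $[0,1]$-valued function of at most $d$ variables. A *test* $F_a$ is a sum of $t_a$ terms. Let $Z$ be the random assignment that is constant on each class and uses an independent fair bit for each class.

**Lemma 2.1** *Let $d,R\ge2$ and $0<\epsilon\le1$. Consider finitely many tests such that*

1. *in each test, at most $d$ terms involve any one class;*
2. *each variable is involved in at most $R$ tests.*

*Then there is an assignment $z$, not necessarily constant on classes, such that for all $a$,*
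$$F_a(z)\le E[F_a(Z)]+\epsilon t_a+C_0\,d^{16}\epsilon^{-6}\ln R,\qquad C_0=12800 .$$

There is no bound on the number of tests that a class can affect. The rest of this section proves the lemma. Set
$$K=d^2,\quad \eta=\frac{\epsilon}{2d},\quad \tau=\frac{\eta}{\ln R},\quad \lambda=\frac{\eta^2}{4K},\quad n_0=\frac{100K^4\ln R}{\eta^{6}} .$$

**Fractional assignments:** For each term $\varphi$, choose one of its variables from each class it involves, and call these the representatives. Let $\varphi^0$ be the multilinear function of the representatives that agrees with $\varphi$ on assignments constant on classes. Every other variable $j$ of $\varphi$ forms a *tie* with the representative $j'$ of its class. For $z$ with entries in $[0,1]$, put
$$\hat F_a(z)=\sum_{\varphi}\varphi^0(z)+\sum_{\text{ties }jj'}|z_j-z_{j'}|-E[F_a(Z)],$$
summing over the terms and ties of test $a$.

At the all-$\frac12$ vector, $\hat F_a=0$. At Boolean vectors, $\hat F_a\ge F_a-E[F_a(Z)]$. Test $a$ has at most $dt_a$ variables and at most $dt_a$ ties. It has at most $K$ variables in each class, and each variable lies in at most $d$ of its terms and $K$ of its ties. In particular, $\hat F_a$ is $2K$-Lipschitz in each variable.

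**The potential:** We start with all variables *free* and equal to $\frac12$, and all tests *active*. Over time we fix variables at $0$ or $1$ and deactivate tests. Let $I_a$ be the set of free variables of test $a$, and let $n_a=|I_a|$. For a free variable $j$, let $A_j$ be the set of active tests involving it.

Obtain $G_a$ from $\hat F_a$ by replacing each tie between two free variables with
$$\frac\eta2+\frac{(z_j-z_{j'})^2}{2\eta}\ \ge\ |z_j-z_{j'}|$$
and then adding $\eta\sum_{j\in I_a}z_j(1-z_j)-\epsilon t_a$. A tie with a fixed end is linear on $[0,1]$, so $G_a$ is a polynomial in the free variables. Its partial derivatives are at most $d+K/\eta+\eta\le3K/\eta$ in absolute value.

For a probability vector $\rho$ on the active tests, define
$$\Psi(z,\rho)=\sum_a\rho_aG_a(z)+\tau\sum_{j\text{ free}}\ \sum_{a\in A_j}\rho_a\ln\frac{\rho(A_j)}{\rho_a},\qquad\Phi(z)=\max_\rho\Psi(z,\rho).$$
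The inner sum for $j$ lies between $0$ and $\rho(A_j)\ln R$. Hence $G_a\le\Phi$ for every active $a$. Initially,
$$\Psi\le\sum_a\rho_a\Big(dt_a\big(\tfrac\eta2+\tfrac\eta4+\eta\big)-\epsilon t_a\Big)\le0.$$

We maintain $\Phi(z)\le0$. Fixing a variable whose value is already $0$ or $1$ does not increase $\Phi$, and neither does deactivating a test. We deactivate test $a$ as soon as $n_a<n_0$. At that moment $\hat F_a\le\epsilon t_a$. However its remaining variables are set later, we have $\hat F_a\le\epsilon t_a+2Kn_0$, which is the bound in the lemma. When no active tests remain, we round the free variables arbitrarily.

Suppose active tests remain, all with $n_a\ge n_0$. Join two of them if they share a free variable. Since $\Psi$ is homogeneous in $\rho$ and additive over components, $\Phi$ is the maximum of the potentials of the components. We may therefore work in one component. Move its free variables to a minimizer of its potential over the cube. It suffices to show that this minimizer has a coordinate in $\{0,1\}$, since we can then fix that coordinate and repeat. Suppose instead that the minimizer $z$ is interior.

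**The second derivative:** Let $\rho$ maximize $\Psi(z,\cdot)$. All entries of $\rho$ are positive. Otherwise, by connectivity, some $A_j$ with $\rho(A_j)>0$ contains a test of weight zero. Moving mass $s$ to that test gains order $s\ln(1/s)$ and loses $O(s)$.

For a vector $\phi$ indexed by tests, define
$$\bar\phi_j=\frac{\sum_{a\in A_j}\rho_a\phi_a}{\rho(A_j)},\qquad\|\phi\|^2=\sum_a\rho_an_a\phi_a^2,$$
$$\mathcal E(\phi)=\sum_j\sum_{a\in A_j}\rho_a(\phi_a-\bar\phi_j)^2=\|\phi\|^2-\sum_j\rho(A_j)\bar\phi_j^2 .$$
The second derivative of $\Psi$ in the direction $(\rho_a\phi_a)_a$ is $-\tau\mathcal E(\phi)$. By connectivity, $\mathcal E$ vanishes only on constant vectors. The maximum over the simplex is therefore nondegenerate. By the implicit function theorem, $\Phi$ is smooth near $z$, and its second derivative in a direction $h$ is
$$\Phi''(h)=\sum_a\rho_aG_a''(h)+\max_{\phi:\ \sum\rho_a\phi_a=0}\Big(2\sum_a\rho_a\phi_ab_a(h)-\tau\mathcal E(\phi)\Big),\tag{1}$$
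where $b_a(h)=\langle\nabla G_a(z),h\rangle$.

Diagonalize $\mathcal E$ with respect to $\|\cdot\|$. Let $W$ be the span of the eigenvectors with eigenvalue at most $\lambda$. It contains the constants, so $w=\dim W\ge1$. Suppose that
$$\sum_a\rho_a\phi_ab_a(h)=0\quad\text{for all }\phi\in W.\tag{2}$$
Then Cauchy–Schwarz on $W^\perp$ bounds the maximum in (1) by $(\tau\lambda)^{-1}\sum_a\rho_ab_a(h)^2/n_a$. Consequently
$$\Phi''(h)\le-2\eta Q_1(h)+Q_2(h)+Q_3(h)+Q_4(h),\tag{3}$$
where
$$Q_1=\sum_j\rho(A_j)h_j^2,\qquad Q_2=\sum_a\rho_a\sum_\varphi(\varphi^0)''(h),$$
$$Q_3=\frac1\eta\sum_a\rho_a\sum_{\text{free ties }jj'}(h_j-h_{j'})^2,\qquad Q_4=\frac1{\tau\lambda n_0}\sum_a\rho_ab_a(h)^2 .$$

**A direction of negative curvature:** Let $\mathcal W$ be the orthogonal sum of copies of $W$, one for each class. A vector $(\phi^c)_c\in\mathcal W$ defines a direction by $h_j=\bar\phi^{\,c}_j$ for $j$ in class $c$. In this way $Q_1,\dots,Q_4$ become quadratic forms on $\mathcal W$.

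We first bound their traces. Fix a unit vector $\phi\in W$. Let $h^c$ equal $\bar\phi_j$ on class $c$ and zero elsewhere.

- We have $\sum_cQ_1(h^c)=1-\mathcal E(\phi)\in[1-\lambda,1]$.
- Each $\varphi^0$ is multilinear and has at most one variable in class $c$. Hence $Q_2(h^c)=0$.
- The ends of a tie of test $a$ lie in one class, and $(\bar\phi_j-\bar\phi_{j'})^2\le2(\bar\phi_j-\phi_a)^2+2(\bar\phi_{j'}-\phi_a)^2$. Hence $\sum_cQ_3(h^c)\le2K\lambda/\eta=\eta/2$.
- By Cauchy–Schwarz, $b_a(h^c)^2\le K(3K/\eta)^2\sum_{j\in I_a}(h^c_j)^2$. Hence $\sum_cQ_4(h^c)\le9K^3/(\eta^2\tau\lambda n_0)=0.36\eta$.

Summing over an orthonormal basis of $W$, the right side of (3) has trace at most $-\eta w/2$ on $\mathcal W$.

Next we bound two operator norms. By Jensen's inequality,
$$Q_1(h)\le\sum_c\sum_aK\rho_a(\phi^c_a)^2\le\frac K{n_0}\sum_c\|\phi^c\|^2 .$$
The mixed partial derivatives of $\varphi^0$ are at most $2$ in absolute value, so $|Q_2|\le2KQ_1$. Thus $-2\eta Q_1+Q_2$ has operator norm at most $3K^2/n_0\le\eta/10$.

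Condition (2) defines a subspace of $\mathcal W$ of codimension at most $w$. Restricting to it raises the trace of $-2\eta Q_1+Q_2$ by at most $\eta w/10$. It does not raise the traces of the nonnegative forms $Q_3$ and $Q_4$. The restricted trace is therefore negative, and some $h$ satisfying (2) has $\Phi''(h)<0$. This contradicts the minimality of $z$ and proves Lemma 2.1. ∎

## 3 Upper Bounds

Throughout this section the rank is at most $\Delta$, where $\Delta\ge2$.

### 3.1 Large Capacities

**Lemma 3.1** *There is an absolute constant $C_1$ with the following property. Let $0<\epsilon\le1$, and let $u_i\ge C_1\Delta^{16}\epsilon^{-7}$ be real numbers. Suppose we have several groups, each a sequence of $2^p$ matchings, and each $i$ occurs at least $2^pu_i$ times in total. Then we can choose one matching inside the union of each group so that each $i$ lies in at least $(1-\epsilon)u_i$ of the chosen matchings.*

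*The same holds for covers, with "at most $2^pu_i$" in the hypothesis and "at most $(1+\epsilon)u_i$" in the conclusion.*

*Proof.* We first show how to halve all groups. Pair up the members of each group. For each pair $(M^0,M^1)$, introduce a class containing one variable $z_v$ for each point $v$.

For matchings, keep the occurrence of $i$ in $M^b$ if $z_v=b$ for all $v\in X_i$. The kept occurrences form a matching, and no $i$ is kept twice within a pair. Test $i$ counts the occurrences of $i$ that are not kept.

For covers, let each point designate one set containing it in each of $M^0$ and $M^1$. Keep the occurrence of $i$ in $M^b$ if $z_v=b$ for some $v$ that designates it. The kept occurrences form a cover. Test $i$ counts the kept occurrences of $i$.

If $i$ occurs $t_i$ times, its test has expectation at most $t_i/2$ under $Z$. Apply Lemma 2.1 with $d=\Delta$, $R=2$ and accuracy $\epsilon'$. The new number of occurrences is worse than $t_i/2$ by at most $\epsilon't_i+C_0\Delta^{16}\epsilon'^{-6}$.

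When the groups have size $2^k$, use $\epsilon'=\epsilon_k=\epsilon\,2^{-k/7}/100$. Take $C_1=2\cdot100^7C_0$, so that $C_0\Delta^{16}\epsilon_k^{-6}\le\epsilon_k2^{k-1}u_i$. The normalized count $y=t_i/(2^ku_i)$ then becomes at least $(1-2\epsilon_k)y-\epsilon_k$ for matchings, and at most $(1+2\epsilon_k)y+\epsilon_k$ for covers. Since $\sum_{k\ge1}\epsilon_k\le\epsilon/10$, the lemma follows. ∎

*Proof of Theorem 1.3.* Let $\nu=\nu^*(u)$. Since $N$ is a cover, $\nu\ge\min_iu_i$, and so $m=\lfloor(1-\epsilon/2)\nu\rfloor\ge(1-\epsilon)\nu$.

Approximate an optimal fractional packing by a sequence of $2^p$ covers, with $p$ large, in which each $i$ has frequency at most $(1+\epsilon/5)u_i/\nu$. Use $m$ copies of this sequence as the groups, and apply Lemma 3.1 with accuracy $\epsilon/5$. We obtain $m$ covers that use $i$ at most $(1-\epsilon/2)(1+\epsilon/5)^2u_i\le u_i$ times.

For colorings, let $D=\chi'_f(u)\ge\max_iu_i$. Take $\lfloor(1+\epsilon)D\rfloor\ge(1+0.9\epsilon)D$ groups of matchings, in each of which $i$ has frequency at least $(1-\epsilon/5)u_i/D$. The chosen matchings contain $i$ at least $(1+0.9\epsilon)(1-\epsilon/5)^2u_i\ge u_i$ times. ∎

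### 3.2 List Colorings

We prove the first part of Theorem 1.2. Let $L=\ln\Delta$ and $D=\chi'_f$. Every point lies in at most $D$ sets. Since $\epsilon$ is arbitrary, it suffices to color from lists of size $\lceil(L+1+6\epsilon)D\rceil$ when $D$ is large. Constants in this subsection may depend on $\Delta$ and $\epsilon$.

**Reserving colors:** Choose a dyadic rational $\theta$, with denominator $2^b$, such that
$$\theta(L+1+6\epsilon)>L+2\epsilon,\qquad(1-\theta)(L+1+6\epsilon)>1+2\epsilon.$$
For each point $v$ and color $c$, introduce a string of $b$ bits. A fraction $\theta$ of its values declare $c$ *early* at $v$, and the others declare it *late*. Bits with the same color and position form a class. A color in the list of $i$ is early for $i$ if it is early at every point of $X_i$. Late colors for $i$ are defined in the same way.

Give $i$ two tests, counting the colors in its list that are not early for $i$ and those that are not late for $i$. Lemma 2.1 applies with constant $d$ and $R\le2D$. With a small enough constant accuracy and large $D$, every $i$ gets at least $(L+2\epsilon)D$ early colors and $(1+2\epsilon)D$ late colors.

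**A bounded number of matchings per color:** Let $g$ be a large constant power of two. Take a sequence of $2^p$ matchings in which every $i$ has frequency at least $(L+\epsilon)/((L+2\epsilon)D)$. For each color $c$, make $g$ groups, each a copy of this sequence restricted to those $i$ for which $c$ is early.

Apply Lemma 3.1 with $u_i=g(L+\epsilon)$ and accuracy $\epsilon/(L+\epsilon)$. We obtain $g$ matchings for each color, and every $i$ lies in at least $gL$ of them in total. Delete occurrences until this number is exactly $\lceil gL\rceil$.

**Choosing one matching per color:** For each point $v$ and color $c$, introduce $\log_2g$ new bits that select one of the matchings of color $c$. Form classes as before. Set $i$ may take color $c$ if all its points select the same matching of color $c$ and this matching contains $i$. Give each $i$ such a color if it has one. This partial coloring is proper.

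Test $v$ counts the uncolored sets containing $v$. Each of its terms involves at most $\lceil gL\rceil\Delta\log_2g$ variables, and at most $g$ of its terms involve a given color. Each variable is involved in at most $g\Delta$ tests. So Lemma 2.1 applies with constant $d$ and $R$.

If $i$ lies in $g_{ic}$ matchings of color $c$, then under $Z$ it is uncolored with probability
$$\prod_c(1-g_{ic}/g)\le e^{-L}=1/\Delta.$$
Hence, for large $D$, some assignment leaves at most $(1+\epsilon)D/\Delta$ uncolored sets at every point.

Each uncolored set now meets at most $(1+\epsilon)D$ uncolored sets. None of its late colors has been used on a set that meets it. We finish greedily with late colors. ∎

### 3.3 Disjoint Covers

For completeness we prove the upper bound in Theorem 1.1, by the usual method of random coloring and repair [7, 11]. Let $k=k^*\ge\nu^*$, and shrink the sets until every point lies in exactly $k$ of them. Put $m=\lfloor k/(\ln\Delta+1+\epsilon)\rfloor$.

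Independently, each nonempty set takes one of $m$ colors, each with probability $(\ln\Delta)/k$. With the remaining probability it is donated to a uniformly random one of its points. In expectation, a point misses at most $m/\Delta$ colors and receives at least $(1+\epsilon)m/\Delta$ donations.

By the bounded differences inequality, the probability that a point receives fewer donations than it misses colors is $e^{-\Omega(k)}$, for fixed $\Delta$ and $\epsilon$. Each such event depends on at most $\Delta k$ others. For large $k$, the Lovász Local Lemma avoids them all. Every point then gives its missing colors to the sets donated to it, and we obtain $m$ disjoint covers. ∎

## 4 Lower Bounds

Let $\kappa$ be a large integer, and set
$$r=\kappa^{39},\quad\delta=r^{-1/13}=\kappa^{-3},\quad\beta=\frac{\ln^3\kappa}{\kappa},\quad\Lambda=\ln\frac1\beta,\quad h=\lceil\ln^2\kappa\rceil .$$
The rank will depend only on $\kappa$. A second parameter $n\ge2$ will tend to infinity and make the optimum large.

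Let $Y$ be a finite nonempty set. The members of $P=\mathbb Z_r^n\times Y$ are called *words*. Let $\Gamma=[n]\times\mathbb Z_r$ and $T=|\Gamma|=rn$. For $c=(s,a)\in\Gamma$, the *slice* $P_c$ consists of the words $(x,y)$ with $x_s=a$. Each slice has size $U=|P|/r$, and two slices share at most $U/r$ words.

A *block* is a set of $r$ words with exactly one word in each slice. A *random block* is generated as a sequence of $r$ words. In each of the $n$ coordinates, their entries form an independent uniform permutation of $\mathbb Z_r$. Their $Y$-entries are independent and uniform.

### 4.1 A Sparse Family of Blocks

**Lemma 4.1** *Let $A\subseteq P$, and put $L=|A|/U$ and $w=\max_c|A\cap P_c|/U$. Suppose $L\le\ln r$. Then there are probabilities $p_1,\dots,p_r\le w+\delta$ with $|\sum_jp_j-L|\le\delta$ such that, for a random block $B$, the distribution of $|A\cap B|$ is within total variation distance $\delta$ of a sum of independent Bernoulli variables with means $p_j$.*

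*Proof.* Consider a $[0,1]$-valued function $g$ of mean $\mu$ on a uniform product space, and put $W(g)=\sum_s\mathrm{Var}\,E[g\mid x_s]$. By orthogonality, $W(g)\le\mu$. If all the conditional means $E[g\mid x_s=a]$ are at most $\gamma$, then also
$$W(g)\le2\gamma\mu\ln(1/\mu).\tag{4}$$
We follow the entropy argument of [12]. Write $\mathrm{Ent}(g)=E[g\ln g]-\mu\ln\mu$. Subadditivity of Shannon entropy gives
$$\sum_s\mathrm{Ent}(E[g\mid x_s])\le\mathrm{Ent}(g)\le\mu\ln(1/\mu).$$
Since $(u\ln u)''\ge1/\gamma$ on $(0,\gamma]$, each summand is at least $\mathrm{Var}\,E[g\mid x_s]/(2\gamma)$. This proves (4).

Now let $g(x)$ be the fraction of $y\in Y$ with $(x,y)\in A$, so $\mu=L/r$. Put $w_c=|A\cap P_c|/U$, and call $c$ *heavy* if $w_c\ge r^{-1/6}$. Let $c_1,\dots,c_t$ be the heavy pairs. Each contributes at least $r^{-1/3}/(4r)$ to $W(g)\le\mu$, so $t\le4r^{1/3}\ln r$.

With probability at least $1-t^2/r$, the heavy slices meet $B$ in distinct words. By symmetry, conditioning on this event has the same effect on $|A\cap B|$ as conditioning on word $j$ lying in $P_{c_j}$ for all $j\le t$. We impose the latter condition. The permutations remain independent.

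Let $\Sigma_s$ be the set of $a$ for which $(s,a)$ is not heavy. For $j>t$, the vector of word $j$ is uniform on $\prod_s\Sigma_s$. For $j\le t$ the same holds, except that one coordinate is prescribed by $c_j$. Let $p_j$ be the probability that word $j$ lies in $A$.

Excluding heavy symbols removes at most a fraction $t/r$ of the whole space, or of a slice. Hence $|p_j-w_{c_j}|\le t/r$ for $j\le t$, and all other $p_j$ have a common value $\mu'\le2\mu$. Moreover,
$$L-t^2/r-t\mu'\ \le\ \sum_jp_j\ \le\ \frac{L}{1-t^2/r}.$$
The first inequality follows from $L\le\sum_{j\le t}w_{c_j}+r\mu'$. The second holds because the unconditioned mean of $|A\cap B|$ is $L$. This gives the required bounds on the $p_j$.

Let $\pi_j$ be the conditional probability that word $j$ lies in $A$, given the earlier words. In each unprescribed coordinate $s$, the symbols still available form a uniform subset of $\Sigma_s$ of a fixed size. This size is at least $k$, where $k=r/2$ for $j\le t$ and $k=r-j+1$ for $j>t$.

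Averaging a mean-zero function over such a subset multiplies its second moment by at most $1/k$. Let $g=\sum_Sg_S$ be the orthogonal (Efron–Stein) decomposition on the product space of word $j$. Independence of the coordinates gives
$$\mathrm{Var}\,\pi_j\le\sum_{S\ne\emptyset}k^{-|S|}E[g_S^2].$$
For $j\le t$ this is at most $2/r$. For $j>t$ it is at most $W'/k+\mu'/k^2$, where $W'$ is $W(g)$ computed on $\prod_s\Sigma_s$. By (4) with $\gamma=2r^{-1/6}$, we have $W'=O(r^{-7/6}\ln^2r)$. Therefore
$$\sum_jE|\pi_j-p_j|\le t\sqrt{2/r}+2\sqrt{rW'}+(1+\ln r)\sqrt{\mu'}=O(r^{-1/12}\ln r).$$
Couple the indicator that word $j$ lies in $A$ with an independent Bernoulli variable of mean $p_j$, one word at a time. The displayed sum bounds the probability of any disagreement. Adding $t^2/r$ for the conditioning leaves a total below $\delta$. ∎

**Lemma 4.2** *There is a family of blocks, with every word in at least one and at most $3\kappa$ of them, such that for all $A\subseteq P$:*

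*(a) if $A$ meets every block of the family at most once, then $|A\setminus P_c|\le3\beta U$ for some $c$;*

*(b) if $A$ meets every block of the family, then $|A|\ge\Lambda|P_c\setminus A|$ for some $c$.*

*Proof.* Let $b=\lceil\beta U\rceil$. Call $A$ *spread* if $|A|=2b$ and $|A\cap P_c|\le b+U/r$ for all $c$. A set violating the conclusion of (a) contains a spread set. Indeed, if no slice has more than $b$ of its words, take any $2b$ of them. Otherwise take $b$ words inside such a slice and $b$ outside it.

For a spread set, Lemma 4.1 gives $\sum_jp_j=(2+o(1))\beta$ and $\max_jp_j\le(1+o(1))\beta$, as $\kappa\to\infty$. The Bernoulli sum equals $2$ with probability at least
$$\Big(1-\sum_jp_j\Big)\sum_{j<j'}p_jp_{j'}\ge(1-o(1))\beta^2 .$$
Since $\delta=o(\beta^2)$, a random block meets the set at least twice with probability at least $\beta^2/2$.

Call $A$ *thin* if it violates the conclusion of (b), that is, if $L<\Lambda(1-w)$. If $L\le1/2$, a random block misses $A$ with probability at least $1/2$. Otherwise $1-w\ge1/(2\Lambda)$, and
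$$\prod_j(1-p_j)\ge\exp\Big(-\frac{L+\delta}{1-w-\delta}\Big)\ge(1-o(1))\beta .$$
In either case, a random block misses a thin set with probability at least $\beta/2$.

Sample $\kappa U$ independent random blocks. A *witness* for a spread set is a sampled block that meets it at least twice. A witness for a thin set is a sampled block that misses it. We apply the Chernoff bound.

- There are $\exp(O(\beta U\ln\kappa))$ spread sets. Each has fewer than $\beta^2\kappa U/4$ witnesses with probability at most $\exp(-\beta U\ln^3\kappa/16)$.
- There are $\exp(O(U\ln^2\kappa))$ thin sets. Each has fewer than $\beta\kappa U/4$ witnesses with probability at most $\exp(-U\ln^3\kappa/16)$.

Delete every block containing a word that lies in more than $2\kappa$ sampled blocks. The expected number deleted is at most $\kappa U\cdot re^{-\kappa/3}=o(\beta^2\kappa U)$. So with positive probability every spread set and every thin set retains a witness. Finally, add the blocks $\{(x+j\mathbf 1,y):j\in\mathbb Z_r\}$, which partition $P$. ∎

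### 4.2 A Rigid Set System

Call a tuple in $\Gamma^q$ *proper* if its entries have distinct first coordinates. A uniform tuple is improper with probability at most $q^2/n$, even if one entry is prescribed. Let $\omega=r^nn!$.

**Lemma 4.3** *Suppose $q$ divides $n$. There is a set system of rank at most $3\kappa h$ whose sets are labeled by proper tuples in $\Gamma^q$, each tuple being used $\omega$ times, with the following properties. For $c\in\Gamma$, let $M_c$ consist of the sets whose label contains $c$.*

*(i) Each $M_c$ covers every point exactly once.*

*(ii) For every matching $F$ there is $c$ with $|F\setminus M_c|\le4\beta|M_c|$.*

*(iii) For every cover $F$ there is $c$ with $|F|\ge(\Lambda-1)|M_c\setminus F|$.*

*Proof.* Take $Y=S_n\times Y'\times[h]$, where $S_n$ is the set of orderings of $[n]$ and $Y'$ is chosen below. Cut each ordering $\pi$ into $n/q$ consecutive segments of length $q$. For $x\in\mathbb Z_r^n$, $\pi\in S_n$, $y\in Y'$ and a segment $S=(s_1,\dots,s_q)$ of $\pi$, form the *bundle*
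$$\{(x+j\mathbf 1_{[n]\setminus S},\ \pi,\ y,\ j):\ j\in[h]\},$$
with label $((s_1,x_{s_1}),\dots,(s_q,x_{s_q}))$. Each proper tuple labels $r^{n-q}(n/q)(n-q)!\,|Y'|$ bundles. Choose $|Y'|$ so that this equals $\omega$.

The points of the set system are the blocks from Lemma 4.2. Each bundle gives one set, consisting of the blocks that meet it.

The bundles of $M_c$ partition $P_c$. This proves (i) and shows that $|M_c|=U/h$. Every other bundle has at most one word in $P_c$, since $h\le r$. Also, each bundle lies inside a slice, so it meets each block at most once.

Let $A$ be the union of the bundles in $F$. If $F$ is a matching, these bundles are disjoint and $A$ meets each block at most once. Lemma 4.2(a) gives $(h-1)|F\setminus M_c|\le3\beta U$ for some $c$, which implies (ii).

If $F$ is a cover, Lemma 4.2(b) gives $c$ with
$$h|F|\ge|A|\ge\Lambda|P_c\setminus A|\ge\Lambda\big(h|M_c\setminus F|-|F|\big).$$
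Since $h\ge\Lambda^2$, this implies (iii). ∎

### 4.3 The Lower Bound in Theorem 1.2

Use Lemma 4.3 with $q=h$ and $n$ a large multiple of $q$. Put $D=T/q$. Giving weight $1/q$ to each $M_c$ shows $\chi'_f\le D$. Every point lies in exactly $D$ sets, so $\chi'_f=D$, which tends to infinity with $n$. Also $|M_c|=|N|/D$.

Write $\chi'=LD$. We may assume $L\le\ln\kappa$. Assign to each color class an element of $\Gamma$ as in (ii), and let $\Gamma'$ be the set of assigned elements. Then $|\Gamma'|\le LT/q$. A uniform tuple avoids $\Gamma'$ with probability at least $(1-L/q)^q\ge e^{-L-1}$, because $q\ge L^2$. So for large $n$, at least $e^{-L-2}|N|$ sets have labels avoiding $\Gamma'$.

By (ii), each color class contains at most $4\beta|N|/D$ of these sets. Hence $e^{-L-2}\le4\beta L$, and
$$L\ge\ln\kappa-4\ln\ln\kappa-O(1).$$
Taking the largest $\kappa$ with $3\kappa h\le\Delta$ completes the proof of Theorem 1.2. ∎

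### 4.4 The Lower Bound in Theorem 1.1

By (iii), a small cover must take a large share of some $M_c$. We make this harmful to the other covers by placing further copies of the construction inside each $M_c$, and repeating this for several levels.

Let $q=\lceil\ln\kappa\rceil$ and $J=\lceil\sqrt{\ln\kappa}\rceil$, and let $n$ be a large multiple of $q!$. The ground set is $N=\Gamma^q\times[\omega]$. A *face of level $j$* is a subset of $N$ obtained by prescribing $j$ entries of the tuple.

For every face $K$ of level $j\le J$, take a copy of the system of Lemma 4.3 with tuple length $q-j$, on its own points. Identify its sets, according to their labels, with the elements of $K$ whose unprescribed entries form a proper tuple. Let $X_i$ be the union of all sets identified with $i$. Empty sets affect neither $m^*$ nor $\nu^*$, and can be discarded at the end.

Each $i$ lies in at most $(q+1)^J$ of these faces, so the rank is at most
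$$3\kappa h(q+1)^J=\kappa\exp\big(O(\sqrt{\ln\kappa}\,\ln\ln\kappa)\big).\tag{5}$$
For each $c\in\Gamma$, the elements whose tuple contains $c$ form a cover, by (i). Each element lies in at most $q$ of these covers. Hence $\nu^*\ge T/q$.

Let $F_1,\dots,F_m$ be disjoint covers, and put
$$\sigma=\frac{(m-1)(\Lambda-1)(q-J)}{T}.$$
We claim that $\sigma^J\le5\Lambda$ for large $n$. We may assume $\sigma\ge1$.

Let $\alpha_j$ be the minimum of $|K\setminus F_l|/|K|$ over all faces $K$ of level $j$ and all $l$. Fix $j\le J$ and a pair $K,l$ attaining this minimum. One of the other $m-1$ covers, say $F$, has $|F\cap K|\le\alpha_j|K|/(m-1)$. Applying (iii) in the copy belonging to $K$, we find $c$ with
$$(\Lambda-1)|M_c\setminus F|\le|F\cap K|\le\frac{\alpha_j|K|}{m-1}.\tag{6}$$

In this copy, $M_c$ is a disjoint union of $q-j$ pieces, according to the position of $c$. Each piece is a face of level $j+1$, of size $|K|/T$, with at most a fraction $q^2/n$ removed. For $j<J$, each piece therefore has at least $(\alpha_{j+1}-q^2/n)|K|/T$ elements outside $F$. By (6),
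$$\alpha_{j+1}\le\alpha_j/\sigma+q^2/n .$$
Since $\alpha_0\le1$, it follows that $\alpha_J\le\sigma^{-J}+Jq^2/n$.

For $j=J$, (6) gives
$$\frac{(q-J)|K|}{2T}\le|M_c|\le|F\cap K|+|M_c\setminus F|\le\frac{2\alpha_J|K|}{m-1}.$$
Thus $\alpha_J\ge\sigma/(4\Lambda)\ge1/(4\Lambda)$. Comparing the two bounds on $\alpha_J$ proves the claim.

Letting $n\to\infty$, we have $\nu^*\to\infty$ and
$$\liminf\frac{\nu^*}{m^*}\ge(\Lambda-1)\Big(1-\frac Jq\Big)(5\Lambda)^{-1/J}=\ln\kappa-O(\sqrt{\ln\kappa}\,\ln\ln\kappa).$$
Taking the largest $\kappa$ for which (5) is at most $\Delta$ completes the proof of Theorem 1.1. ∎

## 5 Small Optima

We show that the upper bound in Theorem 1.2 fails without the assumption that $\chi'_f$ is large. Graphs of the kind used below are studied in [2, 3]. The estimate of their chromatic number may well be known, and we include a proof for completeness.

**Proposition 5.1** *For arbitrarily large $\Delta$ there is a set system of rank at most $\Delta$ with $\chi'_f=O(1)$ and $\chi'=\Omega(\ln^2\Delta/(\ln\ln\Delta)^3)$.*

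*Proof.* Let $s$ be a large integer and $n=s^2$. Join $x,y\in\{\pm1\}^n$ if $x$ and $-y$ are at Hamming distance at most $s$. Let $X_x$ be the set of edges at $x$. The rank is at most $\Delta=(n+1)^s$, and the matchings are the independent sets of the graph. The set $\{x:\sum_jx_j>s\}$ is independent and has density $\Omega(1)$. The graph is vertex-transitive, so $\chi'_f=O(1)$.

Suppose $A_1,\dots,A_t$ is a proper coloring with $t<n$. For $p$ in the $t$-skeleton of $[-1,1]^n$, let $\mu_p$ be the product measure on $\{\pm1\}^n$ with mean $p$. The map
$$p\mapsto\big(\mu_p(A_c)-\mu_p(-A_c)\big)_{c\le t}$$
is continuous and odd. The skeleton is $(t-1)$-connected, so this map has a zero by the Borsuk–Ulam theorem [18, Section 5.3].

At such a zero, some $c$ has $\mu_p(A_c)=\mu_p(-A_c)\ge1/t$. At most $t$ coordinates are random under $\mu_p$. By the bounded differences inequality, $A_c$ and $-A_c$ are at distance at most $\sqrt{2t\ln t}$. This distance exceeds $s$, since $A_c$ is independent. Hence $t\ge s^2/(4\ln s)$, while $\ln\Delta=\Theta(s\ln s)$. ∎

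## 6 Conclusions

Our upper bounds are proved for set systems only. Lemma 3.1 uses the fact that two covers can be mixed point by point, and we have no substitute for this in a general polymatroid. Does the packing statement of Theorem 1.3 hold for every polymatroid with $f(i)\le\Delta$, for some capacity threshold depending only on $\Delta$ and $\epsilon$? It also remains to determine the second-order terms in Theorems 1.1 and 1.2, and to give a polynomial time version of Lemma 2.1.
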